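# The Complexity of Constructing Structures with Few Shapes Using Experiments

Claude

*Autonomous unpublished manuscript*

**Abstract.** An evolutionary tree for $n$ species can be constructed with $O(n\log n)$ triplet experiments if its degree is bounded, and needs $\Theta(n^2)$ experiments in general. We show that these bounds are instances of a general law. Fix a hereditary class of structures with finitely many relations of arity at most $k$, and let an experiment reveal the substructure on at most $k$ species. Assume that the class has $n^{o(n)}$ non-isomorphic members on $n$ species. We prove that either $O(1)$ experiments suffice, or there is an integer $r$, $1\le r\le k$, such that $n^{r+o(1)}$ experiments suffice deterministically and $\Omega(n^r)$ are necessary. The lower bound holds also for randomized algorithms and for verifying a correct guess. The integer $r$ is the largest dimension of an explicit obstruction. The counting assumption cannot be weakened to $n^{cn}$ for any $c>0$: every rational exponent greater than one then occurs, for a suitable $k$. Our bounds concern the number of experiments, not the running time.

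## 1 Introduction

The relationships within a set of species can usually be measured only for a few species at a time. In the experiment model of Kannan, Lawler and Warnow [10], an experiment returns the evolutionary tree of three chosen species, and the task is to construct the tree of all $n$ species. They showed that $\Theta(n^2)$ experiments are necessary and sufficient for arbitrary trees. Brodal, Fagerberg, Pedersen and Östlin [3] proved the tight bound $\Theta(nd\log_d n)$ for trees of degree $d$.

The number of possible answers does not explain these bounds. There are $2^{\Theta(n\log n)}$ trees with or without a bound on the degree, and in both cases $\Theta(n^3)$ experiments are available. Each variation of the model, such as other branching rules, marked ancestors or larger experiments, has therefore needed its own algorithm and its own adversary. In this paper we ask which complexities can occur at all, and what decides between them.

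We use the following model. Fix finitely many relation symbols, each of arity between $1$ and $k$. A *structure* is a finite set of species with an interpretation of these symbols. A class $\mathcal C$ of structures is *hereditary* if it is closed under renaming and deleting species. An unknown member of $\mathcal C$ is given on a known set of species. An *experiment* on at most $k$ species returns the substructure that they induce. We let $Q(n)$ be the number of adaptive experiments that a deterministic algorithm needs in the worst case to construct a member of $\mathcal C$ with at most $n$ species.

A *shape* is an isomorphism class. We say that $\mathcal C$ has *few shapes* if it has $n^{o(n)}$ shapes on $n$ species. This holds whenever a structure can be described, up to renaming, by $O(n)$ bits. Examples are rooted trees with triplet experiments, unrooted trees with quartet experiments, linear and cyclic orders, planar graphs, and all hereditary subclasses of these.

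We determine the exponent of $Q(n)$ for every hereditary class with few shapes. The only obstruction is what we call a *needle*: a local irregularity that can be seen only by an experiment meeting one particular position in each of several long, uniform rows of species. An example with two rows is a pair of sibling leaves hidden among the children of a node of large degree. Let $r$ be the largest number of rows for which the class has arbitrarily long needles. If $r=0$, then $Q(n)=O(1)$. Otherwise
$$\Omega(n^r)\le Q(n)\le n^{r+o(1)}$$
(Theorems 2 and 3). In particular, the exponent is an integer. For triplet experiments the only possibilities are $O(1)$, $n^{1+o(1)}$, $n^{2+o(1)}$ and $\Theta(n^3)$.

The lower bound holds also for randomized algorithms and for verification. Hence, for such a class, any way of verifying its members with $o(n^2)$ experiments yields a deterministic way of constructing them with $n^{1+o(1)}$ experiments.

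The counting assumption is necessary. There is a hereditary class for which triplet experiments have complexity $\Theta(n^{3/2})$. More generally, for every $c>0$, every rational exponent greater than one occurs for some $k$ and some class with at most $n^{cn}$ shapes (Theorem 4).

We count experiments only, and we do not bound the computation between them. For trees, the bounds of [3] remain sharper than ours in the $n^{o(1)}$ factor. Sorting shows that this factor cannot in general be replaced by a constant.

As in [3], our algorithm inserts one species at a time. There is no tree to guide the search, and the role of the separator tree is taken by *frames*. We show that almost every species, together with a few companions, lies in the middle of a row that looks uniform to all but a few other species. In the absence of needles, a frame saves a factor $n$ in the cost of checking an insertion.

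Several ingredients have predecessors.

- Needles are a finite, quantifier-free version of the failure of distality, introduced by Simon [13], and of its higher-dimensional form due to Walker [14].
- Bonnet, Duron, Sylvester and Zamaraev [1] used counting to bound the number of neighbourhoods in hereditary small graph classes. Our Lemma 2 applies the same kind of reasoning to rows of tuples.
- Choosing an experiment that splits the remaining candidates is standard in exact learning [4, 7]. The general bounds there multiply a certificate-like parameter by the logarithm of the number of candidates. Here this loses a factor of up to $n\log n$, so these bounds do not determine the exponent.
- Inferring answers from a sample underlies the work of Kane, Lovett, Moran and Zhang [9], and adding failed elements to a sample goes back to Clarkson [6].

Related classifications concern counting rather than experiments. Nešetřil and Ossona de Mendez [12] obtained integer exponents for subgraph counts in nowhere dense classes. Laskowski and Terry [11] found jumps in the growth of hereditary relational classes. Braunfeld and Laskowski [2] showed that hereditary classes with few shapes are monadically NIP. Our proofs use none of these results. Apart from elementary probability, we need only Ramsey's theorem [8] and Shearer's inequality [5].

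The paper is organized as follows. In Section 2 we define frames and prove that they exist. In Section 3 we define needles and present the algorithm. Section 4 gives the adversary, and Section 5 gives classes with fractional exponents.

## 2 Frames

In this section we show that almost every species has a frame. Throughout Sections 2 and 3, $\mathcal C$ is a hereditary class with few shapes. We identify a set of species with the substructure that it induces, and a tuple with its set of entries when convenient. Hidden constants may depend on $\mathcal C$ and on fixed parameters such as $m$ and $\eta$.

A *fact* is a relation symbol applied to a tuple of species. It involves at most $k$ species. Two tuples have the same *type over* a set $W$ if fixing $W$ and mapping one tuple to the other, entry by entry, defines an isomorphism of induced substructures.

**Definition 1.** A *block* is a nonempty tuple of distinct species. A *row* is a sequence of disjoint blocks of equal length. A row is *indiscernible over* a set $W$, disjoint from it, if any two of its subsequences of equal length have the same type over $W$.

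A *frame of order $m$* for a block $\gamma$ over $W$ is a row $F=(F_{-m},\dots,F_m)$ with $F_0=\gamma$ that is indiscernible over $W$. We call $\gamma$ its *centre*, and its other species *outer*.

Thus a fact keeps its value when its blocks are *shifted*, that is, re-indexed in an order-preserving way. We always have $m\ge k$, so every fact can be shifted away from the centre.

**Fact 1.** *Let $(F_{-m},\dots,F_m)$ be a row disjoint from $W$. Suppose that for each $l\ne0$, the blocks $F_l$ and $F_0$ have the same type over $W\cup P$, for every set $P$ of at most $k$ species from the remaining blocks. Then the row is indiscernible over $W$.*

*Proof.* In any fact we may replace $F_0$ by an unused block. When $F_0$ is unused, we may replace any block by any unused block, passing through $F_0$. There are more than $k$ outer blocks, so these moves connect all choices of distinct blocks. ∎

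A frame will rarely be indiscernible over all other species, so we allow a small set of exceptions.

**Definition 2.** Let $V$ be a structure and $x\in\beta\subseteq V$. A *local frame* for $(x,\beta)$ of order $m$ and *width* $b$ consists of

- a block $\gamma$ with $x\in\gamma\subseteq\beta$,
- a set $N\subseteq V\setminus\beta$ with $|N|\le b$, and
- a frame $F$ of order $m$ for $\gamma$ over $V\setminus(N\cup\gamma)$, whose outer species lie in $N$.

It *avoids* a set $R$ if $R\cap(N\cup\gamma)=\emptyset$.

Suppose that a local frame of width $b$, with exception set $N(\beta)$, has been chosen for every $\beta\ni x$ with $|\beta|\le j$. The *expansion tree* of $x$ has root $\{x\}$. A node $\beta$ with $|\beta|\le j$ has the children $\beta\cup\{y\}$ for $y\in N(\beta)$. Walking down from the root gives the following.

**Fact 2.** *There are at most $b^{i-1}$ nodes of size $i$. Every set $X\ni x$ contains either a node $\beta$ with $|\beta|\le j$ and $X\cap N(\beta)=\emptyset$, or a node of size $j+1$.*

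### 2.1 Finding Frames

Fix $m\ge k$. A block $X$ disjoint from a set $R$ is *framed over $R$* if some subtuple $\gamma$ containing the first entry of $X$ has a frame of order $m$ over $R\cup(X\setminus\gamma)$.

Consider members of $\mathcal C$ that are partitioned into a set $R$ with $|R|\le t$ and blocks of length $j$, none of which is framed over $R$. Let $f_j(t)$ be the largest possible number of blocks. It is finite by Ramsey's theorem. We prove by induction on $j$ that it is almost linear. The first lemma turns such a bound into local frames, and the second uses these frames for the next value of $j$.

**Lemma 1.** *Let $j\le k$, and suppose that $f_i(t)\le t^{1+o(1)}$ for all $i\le j$. Let $0<\eta<1$, let $V\in\mathcal C$ have $n$ species with $n$ sufficiently large, and let $R\subseteq V$ with $|R|\le n^{1-\eta}$. Then there is a set of at most $n^{1-\eta/(3k)}$ exceptional species, containing $R$, with the following property.*

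*If $x$ is not exceptional, $x\in\beta$, $|\beta|\le j$ and $|Z|\le\log^2n$, then $(x,\beta)$ has a local frame of order $m$ and width $n^\eta$ that avoids $R$ and has no outer species in $Z$.*

*Proof.* Consider a set $\beta$ with $|\beta|\le j$, and a row $F$ of $2m+1$ blocks with centre $\gamma\subseteq\beta$, disjoint from $R\cup(\beta\setminus\gamma)$. A *cut* is a set $Y$ of at most $k$ species outside $R\cup\beta\cup F$ such that $F$ is not indiscernible over $R\cup(\beta\setminus\gamma)\cup Y$.

Put each species into a set $S$ independently with probability $n^{-\eta/(2k)}$. If there are at least $n^\eta/(2k)$ disjoint cuts, then $S$ contains none of them with probability at most $\exp(-n^{\eta/2}/(2k))$. There are only $n^{O(1)}$ choices of $\beta$ and $F$. We can therefore fix $S$, with $|S|\le2n^{1-\eta/(2k)}$, so that it contains a cut in every such case.

We define $R\cup S=R_0\subseteq R_1\subseteq\dots\subseteq R_j$. Call a block $X$ of length at most $j$, disjoint from $R_t$, *blocked* if some set $Z_X$ of at most $\log^2n$ species contains an outer species of every frame witnessing that $X$ is framed over $R_t$. Unframed blocks are blocked. Let $R_{t+1}$ be $R_t$ together with a maximal disjoint family of blocked blocks.

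To bound this family, draw an arc from $X$ to another member $X'$ when $Z_X$ meets $X'$. Out-degrees are at most $\log^2n$. So among the members of length $i$ there is an independent set containing at least a fraction $1/(2\log^2n+1)$ of them. In the substructure formed by this independent set and $R_t$, none of its blocks is framed. It therefore has at most $f_i(|R_t|)$ members. It follows that $|R_j|\le n^{1-\eta/(2k)+o(1)}$. We take $R_j$ as the exceptional set.

Let $x\notin R_j$, and let $\beta$ and $Z$ be given. Since $|\beta\setminus\{x\}|<j$, there is a $t<j$ such that $\beta$ misses $R_{t+1}\setminus R_t$. List $\beta\setminus R_t$ as a block with $x$ first. It is disjoint from $R_{t+1}$, so by maximality it is not blocked. Hence some $\gamma$ with $x\in\gamma\subseteq\beta\setminus R_t$ has a frame $F$ over $R_t\cup(\beta\setminus\gamma)$ with no outer species in $Z$.

The set $S$ contains no cut for this frame. So all cuts are nonempty, and a maximal disjoint family of cuts has fewer than $n^\eta/(2k)$ members. Let $N$ be their union together with the outer species of $F$. Then $|N|\le n^\eta$, and $N$ meets every cut. Thus $F$ is indiscernible over $V\setminus(N\cup\gamma)$. ∎

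**Lemma 2.** *For every $j\le k$ we have $f_j(t)\le t^{1+o(1)}$.*

*Proof.* Assume the lemma for all smaller values of $j$. Fix $0<\varepsilon<1/2$, let $t$ be large, and put
$$a=\lceil t^{1+\varepsilon}\rceil,\qquad D=\lceil t^\varepsilon\rceil,\qquad s=f_j(kD)+1.$$
We show that, for a constant $K$,
$$f_j(t)\le Kas. \tag{1}$$
By induction on $t$, this gives $f_j(t)=O(t^\alpha)$ for every $\alpha>(1+\varepsilon)/(1-\varepsilon)$, which proves the lemma.

Suppose that a member of $\mathcal C$ consists of $R$, with $|R|\le t$, and more than $Kas$ unframed blocks of length $j$. We divide the blocks into parts, starting with a single part. A part may be *split* if, for some set $P$ of at most $k$ species, it can be divided into two parts of at least $s$ blocks each, such that no type over $R\cup P$ occurs in both. We split until there are $a$ parts or no split is possible.

Suppose that we stop with fewer than $a$ parts. Then some part has more than $Ks$ blocks and cannot be split. For each $P$, one *dominant* type over $R\cup P$ is shared by all but fewer than $s$ of its blocks. Otherwise, as $K\ge3$, the types could be grouped to give a split.

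Choose a random row of $2m+1$ distinct blocks from this part. For large $K$, a union bound shows that with positive probability each block has the dominant type over $R\cup P$, for every $P$ taken from the other blocks. By Fact 1 the middle block is then framed, a contradiction.

We thus reach $a$ parts, each with at least $s$ blocks. Let $R'$ be the union of $R$ and the sets $P$ used in the splits. Then $|R'|\le(k+1)a$, and the type of a block over $R'$ determines its part.

In each part, the $k$-tuples of species, with repetitions allowed, have more than $D$ types over $R$. Otherwise some $R_0\subseteq R$ with $|R_0|\le kD$ would distinguish these types, since one fact suffices for each refinement of their partition. The part has more than $f_j(kD)$ blocks, so one of them would be framed over $R_0$ by species of the part. It would then be framed over $R$.

We now count substructures. Fix an integer $g\ge2(k+3)/\varepsilon$, and put
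$$c=k+1+gjk,\qquad \eta=\min\{1/(jc),\ \varepsilon/3\}.$$
In each part fix $D$ representative $k$-tuples with distinct types over $R$. A *selection* chooses $g$ representatives from each part. There are at least
$$(D/g)^{ga}\ge a^{(k+3-o(1))a} \tag{2}$$
selections. For a selection, call a block *chosen* if it meets a selected representative. Let $U$ be the substructure on $R'$ and the chosen blocks. Then $a\le|U|\le ca$ and $|R|\le|U|^{1-\eta}$. We encode the selection in four steps.

1. Give the shape of $U$, and work from now on in a standard copy of that shape. Since $\mathcal C$ has few shapes, there are $a^{o(a)}$ possibilities.

2. Give the positions of the species of $R'$. There are at most $a^{(k+1+o(1))a}$ possibilities.

3. Give the chosen blocks. For $j=1$ there are at most $2^{|U|}$ possibilities. For $j>1$, apply Lemma 1 with $j-1$ to $U$ and $R$. The chosen blocks are unframed in $U$. If such a block $X$ starts with a non-exceptional species $x$, the first alternative of Fact 2 would make $X$ framed. So $X$ is an ordering of a node of size $j$ in the expansion tree of $x$, which leaves at most $j!\,|U|^{\eta j}$ options. Each of the at most $|U|^{1-\eta/(3k)}$ exceptional species starts at most $|U|^j$ tuples. In total there are at most $a^{(\eta jc+o(1))a}\le a^{(1+o(1))a}$ possibilities.

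4. The types over $R'$ now reveal the parts of the chosen blocks. Each part has at most $gk$ chosen blocks, so there are $2^{O(a)}$ ways to point out the selected representatives.

The types of these representatives over $R$ determine the selection. Hence there are at most $a^{(k+2+o(1))a}$ selections. This contradicts (2) and proves (1). ∎

Lemmas 1 and 2 together give our structural result.

**Theorem 1.** *For every hereditary class with few shapes, the conclusion of Lemma 1 holds with $j=k$ and every fixed $m\ge k$.*

### 2.2 Frames in a Random Sample

The algorithm needs frames among species that it has already placed. Fix $m\ge k$, $0<\eta<1/2$ and $0<\delta<1/2$, and let $V\in\mathcal C$ have $n$ species. A set $H\subseteq V$ *supports* $x$ if every $(x,\beta)$ with $|\beta|\le k$ has a local frame of order $m$ and width $n^\eta$ with all outer species in $H$. The set $H$ is *good* if $|H|\le2\delta n$ and it supports all but at most $\delta n$ species.

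**Lemma 3.** *Put each species into $H$ independently with probability $\delta$. For sufficiently large $n$, the probability that $H$ is not good is at most $\exp(-n^{1-2\eta})$.*

*Proof.* Let $\ell=\lceil n^{1-2\eta}\rceil$ and $s=\lfloor\log^2n/(2mk)\rfloor$. Consider the sequences $(x_1,\beta_1),\dots,(x_\ell,\beta_\ell)$ built as follows, starting from $R=\emptyset$. Choose a species $x_i$ that is not exceptional for $R$, and a set $\beta_i\ni x_i$ of size at most $k$. By repeated use of Theorem 1, fix $s$ local frames for $(x_i,\beta_i)$ that avoid $R$ and have disjoint sets of outer species. Add these outer species to $R$. Throughout, $|R|\le\ell\log^2n\le n^{1-\eta}$.

There are at most $n^{(k+1)\ell}$ such sequences. Each determines $s\ell$ disjoint sets of at most $2mk$ outer species. If more than $\delta n$ species are unsupported, then at every step one of them is not exceptional. So for some sequence, none of its $s\ell$ sets is contained in $H$. This has probability at most
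$$n^{(k+1)\ell}(1-\delta^{2mk})^{s\ell}\le e^{-2\ell}.$$
By the Chernoff bound, $|H|>2\delta n$ has probability at most $e^{-\delta n/3}$. ∎

## 3 Algorithm for Constructing Structures

In this section we prove the upper bound. We first define the parameter that governs it. Disjoint rows in a structure are *mutually indiscernible* if each is indiscernible over all species outside it.

**Definition 3.** A *needle* of dimension $q\ge1$ and order $m\ge k$ is a structure with $q$ disjoint rows, each of $2m+1$ blocks, and possibly other species. The rows must not be mutually indiscernible, but must become so when any one of the $q$ middle blocks is deleted.

The *needle dimension* of $\mathcal C$ is the largest $q$ such that $\mathcal C$ contains needles of dimension $q$ of every order $m\ge k$. It is $0$ if there is no such $q$.

We will see in Section 4 that a needle has dimension at most $k$. Let $r$ be the needle dimension of $\mathcal C$, and fix $m\ge k$ such that $\mathcal C$ has no needle of dimension $r+1$ and order $m$. Until Theorem 2 we assume $r\ge1$.

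Let $A\in\mathcal C$ be a known structure with at most $n$ species, and let $x$ be a new species. An *extension* is any structure on $A\cup\{x\}$ that induces $A$. It need not belong to $\mathcal C$.

### 3.1 Verifying an Insertion

**Lemma 4.** *Let $\eta>0$. Let $h$ be an extension in which $F$ is a frame of order $m$ over $W$, with $x$ in its centre. There is a set of $O(n^{r-1+\eta})$ experiments such that every extension $p\in\mathcal C$ that agrees with $h$ on these experiments agrees with $h$ on $F\cup W$.*

*Proof.* We may assume $\eta<1$. We build a tree with levels $1,\dots,r+1$. Its nodes are pairs $(E,W')$ of disjoint sets with $|E|=O(1)$. The root is $(F,W)$.

At a node $(E,W')$ on a level at most $r$, remove species from $W'$ one at a time until only a bounded set $W_0$ remains. At each step, apply Theorem 1 to the substructure of $A$ on $E\setminus\{x\}$ and the species still present, with $R=E\setminus\{x\}$ and parameter $\eta/k^2$. Remove a non-exceptional species $y$, and let $W_y$ be the set that remains. For each node $\beta$ of size at most $k$ in the expansion tree of $y$, with local frame $(\gamma,N,F')$, create the child
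$$\bigl(E\cup\beta\cup F',\ W_y\setminus(\beta\cup N)\bigr).$$
The node $(E,W')$ contributes all experiments within $E\cup W_0$. Nodes on level $r+1$ contribute none. Each node has $O(n^{1+\eta/k})$ children, so there are $O(n^{r-1+\eta})$ experiments.

In $h$, the row $F'$ is indiscernible over all other species of the child. For facts not involving $x$ this holds by construction. A fact involving $x$ can first be shifted along $F$ away from its centre. Consequently, at a node on level $i$, the $i$ rows introduced on the path from the root are mutually indiscernible in the restriction of $h$ to the species of the node.

Suppose that $p\in\mathcal C$ agrees with $h$ on the experiments but not on $F\cup W$. We walk down the tree and maintain the following invariant: $p$ and $h$ differ on $E\cup W'$, but they agree after the centre of any one of the rows is deleted. This holds at the root, since both structures induce $A$.

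At a node on a level at most $r$, the structures agree on $E\cup W_0$. So there is a $y$ such that they agree on $E\cup W_y$ but differ on a set $X\subseteq E\cup W_y\cup\{y\}$ with $y\in X$ and $|X|\le k$. By Fact 2, some node $\beta\subseteq X$ of the expansion tree of $y$ has $X\cap N=\emptyset$. The corresponding child contains $X$, and its new centre contains $y$. Hence it satisfies the invariant.

On level $r+1$, deleting any centre makes the rows mutually indiscernible in $p$. They are not mutually indiscernible in $p$ without a deletion. Otherwise we could shift every fact away from the first centre, in both $p$ and $h$, and the two would agree. Thus $p$ contains a needle of dimension $r+1$ and order $m$, a contradiction. ∎

### 3.2 Choosing Experiments

Let $m'=2^k(2m+1)$ and $b\ge2$. An extension is *$b$-regular* if it belongs to $\mathcal C$ and every $(x,\beta)$ with $|\beta|\le k$ has in it a local frame of order $m'$ and width $b$. We fix such local frames for each regular extension, and list the entries of all centres in one fixed order.

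Lemma 4 lets us verify a regular extension. This alone does not let us find it, since each failed verification might eliminate only one candidate. The next lemma overcomes this difficulty. Its proof assembles a frame for the majority vote of the candidates from the frames of several random candidates.

**Lemma 5.** *There is a constant $c$, depending only on $k$ and $m$, such that the following holds for every $\eta>0$. For every set of at least two $b$-regular extensions, some experiment eliminates a fraction $\Omega(b^{-c}n^{-(r-1)-\eta})$ of them, whatever its outcome.*

*Proof.* Let $\mu$ be the largest fraction that an experiment is guaranteed to eliminate. We may assume $\mu<1/2$. Let $h$ be the extension that gives every fact its majority value. On each experiment, at most a fraction $\mu$ of the candidates differ from $h$. Discard $h$ if it is a candidate. For every other candidate $p$, fix a set $X_p\ni x$ of at most $k$ species on which it differs from $h$.

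*Restricting the candidates.* Let $\varepsilon=\varepsilon_0/b$, where $\varepsilon_0>0$ is a small constant. Start with $\beta=\{x\}$ and repeat the following round, which maintains $\beta\subseteq X_p$ for all remaining $p$. Here $(\gamma,N_p,F^p)$ denotes the local frame of $p$ for $(x,\beta)$.

1. Keep the candidates with the most common centre $\gamma$.

2. While some outer position of the frame, not yet *fixed*, holds the same species in at least a fraction $\varepsilon$ of the candidates, keep only those candidates and call the position fixed. The other outer positions, and their entries, are *free*.

3. Call a species *popular* if it lies in $N_p$ for at least a fraction $\varepsilon$ of the candidates. There are at most $b/\varepsilon$ popular species. If $X_p$ contains no popular species for at least half of the candidates, stop. Otherwise some popular $y$ lies in $X_p$ for at least a fraction $\varepsilon/(2b)$ of them. Keep those candidates and add $y$ to $\beta$.

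There are at most $k$ rounds, so a fraction $\Omega(b^{-c})$ of the candidates remains. A random remaining candidate differs from $h$ on any given experiment with probability $O(b^c\mu)$.

By the pigeonhole principle, we can keep $2m+1$ block positions on each side of the centre so that the fixed coordinates form the same set $J^+$ in all right blocks and the same set $J^-$ in all left blocks. Renumber these blocks consecutively, and put $J=J^+\cap J^-$. We write $F_l|J$ for the restriction of a block to the coordinates in $J$. There are two cases.

- **Case 1: the coordinate of $x$ is not in $J$.** Reversing the rows if necessary, assume that it is not in $J^+$. Let $S_p$ be the tuple of free entries of $F^p_1$.
- **Case 2: the coordinate of $x$ is in $J$.** Let $S_p$ be the row $(F^p_l|J)_{|l|\le m}$. It is the same for all $p$.

*Sampling candidates.* Let $T=2m+k+1$. Draw $p_0,\dots,p_T$ independently and uniformly from the remaining candidates, and write $N_i,F^i,S_i$ for their data. Consider the following event.

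> $(*)$ For all distinct $i,i'\ge1$, the set $N_i$ contains no free entry of $F^{i'}$, and all species in $N_i\cap N_{i'}$ are popular.

It fails with probability $O(b\varepsilon)$. We choose $\varepsilon_0$ to make this at most $1/(4(T+1))$.

Let $U$ be the set of species in $A\setminus\beta$ that are not popular, and order it linearly. Order its subsets so that $Y<Y'$ when the largest element of their symmetric difference lies in $Y'$. Let $Y_i$ be the first $Y\subseteq U$ such that $p_i$ differs from $h$ on
$$Y\cup\beta\cup\bigcup_{i'\ne i}S_{i'},$$
and let $Y_i=\infty$ if there is none. The stopping rule gives $\Pr[Y_0<\infty]\ge1/2$. By symmetry, $Y_0$ is finite and at most every $Y_i$ with probability at least $1/(2(T+1))$. So with probability at least $1/(4(T+1))$, both this event and $(*)$ occur. Assume that they do.

We show that $p_0$ then differs from $h$ on one of $O(n^{r-1+\eta})$ experiments that are determined by $p_1,\dots,p_T$ alone. Since $p_0$ is independent of these samples, it follows that $b^c\mu\,n^{r-1+\eta}=\Omega(1)$, as required.

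Let $Y^*$ be the first $Y$ such that some $p_i$ with $i\ge1$ differs from $h$ on
$$Y\cup\beta\cup\bigcup_{i'\ne0,i}S_{i'},$$
or $\infty$ if there is none. It depends only on $p_1,\dots,p_T$, and $Y_0\le Y^*$. If $Y^*$ is finite, it has at most $k$ elements. The possibility $Y_0=Y^*$ is therefore covered by the $O(1)$ experiments within $Y^*\cup\beta\cup S_1\cup\dots\cup S_T$.

Suppose that $Y_0<Y^*$. If $Y^*=\infty$, put $W=U$. Otherwise let $y\in Y^*$ be the largest element of their symmetric difference, and put
$$W=\{z\in U:z<y\}\cup\{z\in Y^*:z>y\}.$$
In both cases $Y_0\subseteq W<Y^*$. Given $Y^*$, there are at most $k$ possibilities for $W$.

The candidate $p_0$ differs from $h$ on a set $X\subseteq W\cup\beta\cup S_1\cup\dots\cup S_T$ with $|X|\le k$. By $(*)$, each species of $X$ lies in at most one $N_i$ with $i\ge1$, apart from the species of the common row in Case 2. Choose $I\subseteq\{1,\dots,T\}$ with $|I|=2m+1$ so that, with this exception, $X$ misses $N_i$ for all $i\in I$. Put
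$$B=(W\cup\beta\cup S_1\cup\dots\cup S_T)\setminus\Bigl(\gamma\cup\bigcup_{i\in I}N_i\Bigr).$$
For every $i\in I$ we have the following two properties, the first by $(*)$ and the second because $W<Y^*$.

- **(a)** In $p_i$, the row $F^i$ is indiscernible over $B$ together with the free entries of all $F^{i'}$ with $i'\in I\setminus\{i\}$.
- **(b)** The structures $p_i$ and $h$ agree on $B\cup\gamma\cup\bigcup_{i'\in I\setminus\{i\}}S_{i'}$.

*A frame for $h$ in Case 1.* Write $\gamma=(u,v)$, where $u=\gamma|J^+$ may be empty and $x\in v$. Let $u'$ be the fixed part of block $1$, so that $F^i_1=(u',S_i)$. Fix $i^*\in I$. Let $i\in I\setminus\{i^*\}$, and let $P$ be the union of $B$ and the tuples $S_{i'}$ with $i'\in I\setminus\{i,i^*\}$.

By (b) and (a) for $i$, the tuple $(u,v)$ in $h$ has the same type over $P$ as $(u',S_i)$. By (a) for $i^*$, the latter has the same type over $P$ as $(u,S_i)$. This last comparison involves only species of $A$, so it holds in $h$. Thus $v$ and $S_i$ have the same type over $P\cup u$ in $h$.

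By Fact 1, the $2m$ blocks $S_i$ with $i\in I\setminus\{i^*\}$, with $v$ placed in the middle, form a frame over $B\cup u$ in $h$.

*A frame for $h$ in Case 2.* Write $u_l=F^p_l|J$, and let $v$ be the part of $\gamma$ outside $J$. We claim that $(u_l)_{|l|\le m}$ is indiscernible over $B\cup v$ in $h$. Take distinct $i_1,i_2,i_3\in I$, and consider a fact about $u_{l_1},\dots,u_{l_t}$, $v$ and $B$, where $-m\le l_1<\dots<l_t\le m$.

By (b), it has the same value in $h$ as in $p_{i_1}$. Shift it by $m+1$ along $F^{i_1}$. It is now a fact about $A$, and the coordinates of $v$ outside $J^+$ have become free entries of $F^{i_1}_{m+1}$.

Hold these entries still, as (a) permits, and shift the rest by $-2(m+1)$ along $F^{i_2}$. The coordinates of $v$ in $J^+\setminus J^-$ become free entries of $F^{i_2}_{-m-1}$.

All of $v$ has now been replaced by free entries that do not depend on $l_1,\dots,l_t$. By (a) for $i_3$, the value of the resulting fact does not depend on $l_1,\dots,l_t$. This proves the claim.

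In both cases we have found a frame of order $m$ in $h$ with $x$ in its centre. The frame and the set over which it is indiscernible together contain $X$. By Lemma 4, $p_0$ differs from $h$ on one of $O(n^{r-1+\eta})$ experiments determined by $p_1,\dots,p_T$, $W$ and $I$. There are $O(1)$ possibilities for $W$ and $I$, which completes the proof. ∎

### 3.3 Inserting the Species

**Lemma 6.** *There is a constant $c'$, depending only on $k$ and $m$, such that for every $\eta>0$ and sufficiently large $n$ there is an insertion procedure using $O(n^{r-1+c'\eta})$ experiments. It either returns the true extension or reports failure. It does not fail if the true extension is $n^\eta$-regular.*

*Proof.* Let $b=n^\eta$. A $b$-regular extension is determined by the local frames at the nodes of size at most $k$ in its expansion tree. Indeed, by Fact 2, every fact involving $x$ misses $N(\beta)$ for some such node, and can then be shifted into $A$. So there are at most $\exp(O(b^k\log n))$ regular extensions.

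We apply Lemma 5 until at most one of them remains. This takes $O(b^{c+k}n^{r-1+\eta}\log n)$ experiments. If none remains, we report failure.

If $h$ remains, we apply Lemma 4 to the frame at each of the $O(b^{k-1})$ nodes of size at most $k$ in its expansion tree, truncated to order $m$. We report failure if any outcome differs from $h$. Otherwise Fact 2 shows that the true extension agrees with $h$ on every fact. ∎

Some insertions may fail. We deal with them by starting again with the failed species placed first.

**Theorem 2.** *Let $\mathcal C$ be a hereditary class with few shapes and needle dimension $r$. If $r\ge1$, then $Q(n)\le n^{r+o(1)}$. If $r=0$, then $Q(n)=O(1)$.*

*Proof.* Let $r\ge1$, fix a small $\eta>0$, and put $\delta=1/(6(k+1))$. The algorithm maintains the set of *candidates*: the members of $\mathcal C$ on all $n$ species that agree with the outcomes so far. Initially there are at most $n!\,n^{o(n)}=\exp(O(n\log n))$ of them.

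We describe a recursive procedure that constructs the substructure on a set $V$ of $s$ species. If $s$ is below a suitable constant, it performs all experiments. Otherwise it makes *attempts* until one succeeds.

An attempt first chooses a set $H\subseteq V$ that is good, for frames of order $m'$, in the restrictions to $V$ of all but a fraction $\exp(-s^{1-2\eta})$ of the current candidates. Such a set exists by Lemma 3 and averaging, and it has size at most $2\delta s$. The attempt then sets $Z=\emptyset$ and makes $k+1$ passes. Pass $i$ is as follows.

1. Construct the substructure on $H\cup Z$ recursively.
2. Insert the other species of $V$ one at a time, using Lemma 6 with $s$ in place of $n$. Skip those for which insertion fails, and let $Z_i$ be the set of skipped species.
3. Add $Z_i$ to $Z$. If $|Z|>\delta s$, abort the attempt.

After pass $i$, the substructure on $V\setminus Z_i$ is known. The sets $Z_1,\dots,Z_{k+1}$ are disjoint, so every fact misses one of them. An attempt that is not aborted therefore determines the substructure on $V$.

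If $H$ supports $x$, then the true extension by $x$ is $s^\eta$-regular over every subset of $V\setminus\{x\}$ containing $H$. So only unsupported species are skipped, and the attempt is not aborted if $H$ is good. After an aborted attempt, $H$ is thus not good for any remaining candidate. The logarithm of the number of candidates has then dropped by at least $s^{1-2\eta}$.

Put $\rho=r+c'\eta$. Apart from recursive calls, an attempt on $s$ species uses $O(s^\rho)$ experiments. Its recursive calls involve at most $(k+1)\,3\delta s=s/2$ species in total.

Charge every aborted attempt to itself. Charge every other attempt, and every call of constant size, to the nearest aborted attempt above it in the recursion, or to the initial call if there is none. By summing a geometric series, the initial call is charged $O(n^\rho)$, and an aborted attempt on $s$ species is charged $O(s^\rho)$.

The recursion has depth $O(\log n)$, and attempts at the same depth do not overlap in time. Hence the sum of $s^{1-2\eta}$ over all aborted attempts is $O(n\log^2n)$. The total number of experiments is
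$$O(n^\rho)+O\bigl(n^{\rho-1+2\eta}\cdot n\log^2n\bigr)=O\bigl(n^{r+(c'+3)\eta}\bigr).$$
Since $\eta$ was arbitrary, $Q(n)\le n^{r+o(1)}$.

Finally let $r=0$, and consider a sufficiently large member of $\mathcal C$. Let $x,x'$ be species, and let $Y$ be a set of at most $k-1$ other species. By Ramsey's theorem, some row of $2m$ further single species is indiscernible over $Y$. It remains so when $x$ or $x'$ is placed in the middle, since otherwise we would have a needle of dimension one. So $x$ and $x'$ have the same type over $Y$. Hence all $k$-tuples of distinct species have the same type, and one experiment determines the structure. ∎

## 4 Adversary for Constructing Structures

In this section we prove the lower bound. The adversary answers according to a uniform structure, and the algorithm must rule out every position at which a needle could be hidden. No counting assumption is needed.

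Let $P$ be a needle of dimension $q$ and order $m$. Define $P^\circ$ on the same species by giving each fact the value that it has in $P$ after its blocks are shifted to positive indices. This is well defined, since the rows are mutually indiscernible once a centre is deleted. For the same reason, $P$ and $P^\circ$ agree on every fact that misses some centre.

The rows are mutually indiscernible in $P^\circ$, so $P\ne P^\circ$. A fact $\varphi$ on which they differ meets all $q$ centres. In particular, $q\le k$.

**Theorem 3.** *Let $\mathcal C$ be a hereditary class with needle dimension $r\ge1$. For all large $n$ there is a structure $P_0\in\mathcal C$ with at most $n$ species such that every set of experiments determining $P_0$ within $\mathcal C$ has size $\Omega(n^r)$. Every randomized algorithm that is correct with probability at least $2/3$ on each member of $\mathcal C$ performs $\Omega(n^r)$ experiments in expectation on $P_0$.*

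*Proof.* Take a needle $P$ of dimension $r$ and order $m=\lfloor(n-k)/(rk)\rfloor$, and a fact $\varphi$ as above. Outside the rows, keep only the species of $\varphi$. In each row, keep only the coordinates that $\varphi$ uses in some block of that row. The blocks now have length between $1$ and $k$. Let $P_0$ be the substructure obtained by keeping blocks $1,\dots,m$ of each row and the species outside the rows. It has at most $n$ species.

For each $(i_1,\dots,i_r)$ with $k<i_t\le m-k$ we define a *variant* of $P_0$. From row $t$ of $P$ choose $m$ blocks, including those used by $\varphi$, so that the centre is the $i_t$-th of them. Rename these blocks, in order, as the blocks of $P_0$.

The variant belongs to $\mathcal C$. It differs from $P_0$ on the renamed fact $\varphi$, and it differs only on facts that meet block $i_t$ of row $t$ for every $t$.

There are $(m-2k)^r=\Omega(n^r)$ variants, and an experiment distinguishes at most $k^r$ of them from $P_0$. This proves the first claim. A randomized algorithm running on $P_0$ must, for each variant, perform a distinguishing experiment with probability at least $1/3$. Summing over the variants proves the second claim. ∎

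Theorems 2 and 3 give the classification stated in the introduction. Every value $1\le r\le k$ occurs: the $r$-uniform hypergraphs with at most one edge have at most two shapes of each size and need $\Theta(n^r)$ experiments. We also obtain the following consequence.

**Corollary 1.** *Let $\mathcal C$ be a hereditary class with few shapes, and let $q\ge1$ be an integer. Suppose that its members can be verified with $o(n^{q+1})$ experiments, or constructed with $o(n^{q+1})$ experiments by a randomized algorithm with error at most $1/3$. Then they can be constructed deterministically with at most $n^{q+o(1)}$ experiments.*

*Proof.* By Theorem 3 the needle dimension is at most $q$. Now apply Theorem 2. ∎

## 5 Classes with Fractional Exponents

In this section we show that the bound $n^{o(n)}$ on the number of shapes cannot be relaxed to $n^{cn}$.

**Theorem 4.** *Let $p>q\ge1$ be integers and let $c>0$. For some $k$ there is a hereditary class with at most $n^{cn}$ shapes on $n$ species, for large $n$, and with $Q(n)=\Theta(n^{p/q})$. Without the bound on the number of shapes, one can take $k=p$.*

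*Proof.* An *item* has a colour $i\in\mathbb Z_p$ and $q$ real coordinates, indexed by $i,i+1,\dots,i+q-1$ modulo $p$. Distinct items of the same colour must differ in some coordinate. A *match* consists of $p$ items, one of each colour, that agree on all coordinates with a common index. At most one match is *marked*. The relations record the colours, the comparisons between coordinates with the same index, and the marked match. This defines a hereditary class with $k=p$.

A match is determined by a vector in $\mathbb R^p$. With $n$ items, these vectors have at most $n$ projections on each of the $p$ cyclic intervals of length $q$. Shearer's inequality [5] states that if each index lies in $q$ members of a family of index sets, then the $q$-th power of the size of a finite set of vectors is at most the product of the sizes of its projections on these sets. So there are at most $n^{p/q}$ matches. Finding the colours, sorting the coordinates and testing every match takes $O(n\log n+n^{p/q})=O(n^{p/q})$ experiments.

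For the lower bound, take all $pa^q$ items with coordinates in $\{1,\dots,a\}$. They form $a^p$ matches. If none is marked, each must be tested by its own experiment. Hence $Q(n)=\Theta(n^{p/q})$. For $p=3$ and $q=2$ these are triplet experiments, with complexity $\Theta(n^{3/2})$.

To reduce the number of shapes, fix an integer $t$. Order the species linearly, and divide them into consecutive groups of size at most $t$. Record the order and the grouping by binary relations. Every group of size exactly $t$ represents an item, and the relations on items hold on the concatenations of their groups. Deleting a species destroys the item of its group, so the class is hereditary. We now have $k=pt$.

The order and the groups can be found with $O(n\log n)$ experiments, and an experiment contains at most one match. So the complexity is still $\Theta(n^{p/q})$. A shape is determined by the group sizes, the colours, the ranks of the at most $qn/t$ coordinates, and the marked match. There are at most $2^{O(n)}n^{qn/t}$ shapes, which is at most $n^{cn}$ for $t>q/c$ and large $n$. ∎
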